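# The minimal memory of Neural ODEs for tracking in Sobolev norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many memory states a ReLU Neural ODE on $\mathbb R^d$ needs in order to follow an arbitrary time-dependent map together with its first derivatives. With $m\ge1$ memory states and $n=d+m$, we prove universal tracking in $W^{1,p}$, uniformly in time, for $p<\lfloor n/2\rfloor$, and also for $p=\lfloor n/2\rfloor$ when $n\ge5$. This range is exact whenever $m\le d/2$, and for all $m<d$ in dimensions $2,3,4,7,8$. In particular, the minimal memory for tracking or approximation in $H^1$ is two in dimensions two and three, and one in every other dimension. For $m\ge2$ and $n\ge5$, we also determine exactly when the state and the memory can be tracked together.

## 1 Introduction

### 1.1 Objectives

Ruiz-Balet, Affili and Zuazua [16] introduced the *Memory NODE*

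$$
\begin{cases}
\dot x=w\,\sigma(\langle a_1,x\rangle+\langle a_2,h\rangle+b_1),\\
\dot h=u\,\sigma(\langle a_3,x\rangle+b_2),\\
x(-\tau)=x_0,\qquad h(-\tau)=0 .
\end{cases}\tag{1.1}
$$

Here $x\in\mathbb R^d$ is the state, $h\in\mathbb R^m$ is the memory, $\sigma(s)=\max\{s,0\}$, and the coefficients are bounded time-dependent controls. For a version of (1.1) with matrix weights, they showed that $m=2d$ memory states suffice to track a prescribed family of trajectories in $L^2$. They left open whether that much memory is needed, and proposed studying approximation in $H^1$.

We treat the two questions together. In $L^2$, no memory is needed when $d\ge2$. Once the derivatives with respect to $x_0$ are prescribed as well, there is a sharp trade-off between memory and integrability. For $p>2$ and $4\lceil p\rceil\le 3d+2$, the minimal memory for tracking in $W^{1,p}$ is

$$\max\{1,\ 2\lceil p\rceil-d\}.$$

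For $1\le p\le2$ we find the minimal memory in every dimension.

### 1.2 Context and notation

Throughout, $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain, $1\le p<\infty$ and $n=d+m$. We write $\phi_t(x_0)=(x(t),h(t))$ for the solution of (1.1), and $P$ for the projection onto the state.

The system is *universal in $W^{1,p}$* if the maps $P\phi_T$ are dense in $W^{1,p}(\Omega;\mathbb R^d)$. It *tracks in $W^{1,p}$* if, for all $\tau,T,\varepsilon>0$ and all $M\in C([0,T];W^{1,p}(\Omega;\mathbb R^d))$, there are controls such that

$$\sup_{0\le t\le T}\|P\phi_t-M(t)\|_{W^{1,p}(\Omega)}<\varepsilon .$$

As in [16], the interval $(-\tau,0)$ is a preparation time. Tracking implies universality.

Approximation at the final time has been studied mainly in $L^p$ and in uniform norms. In $L^p$ it holds without memory for $d\ge2$ [15, 17]. Extra coordinates were proposed in [6], and $d$ of them suffice for uniform approximation, see [20].

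Hwang [12, 13] related the width of deep networks to projections of embeddings, and obtained lower bounds in the uniform and $W^{1,\infty}$ norms. Chu and Weinkove [5], extending the planar result of [12], showed that uniform approximation needs $d$ extra coordinates when $d\in\{2,3,4,7,8\}$. Their obstruction applies to $W^{1,p}$ through Morrey's inequality if $p>d$. The thresholds found here lie below $d$, where Sobolev convergence gives no uniform control.

### 1.3 The critical exponent

We call $p$ **admissible** if

$$p<\lfloor n/2\rfloor,\qquad\text{or}\qquad p=\lfloor n/2\rfloor\ \text{ and }\ n\ge5 .$$

The number $\lfloor n/2\rfloor$ is known from a different problem. Using linking numbers, Hencl and Malý [9] proved that the Jacobian of a $W^{1,p}$ homeomorphism in $\mathbb R^n$ cannot change sign if $p>\lfloor n/2\rfloor$. It can change sign if $p<\lfloor n/2\rfloor$ [4], and the borderline case is studied in [8].

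We use two ideas from that literature: restricting Sobolev maps to generic low-dimensional sets, and squeezing a domain towards sets thin enough to pass through each other.

### 1.4 Organization of the paper

- Section 2 states the tracking theorems and describes the control strategy. The constructions are in Appendix A.
- Section 3 states the obstructions and computes the minimal memory. The obstructions are proved in Appendix B.
- Section 4 describes what remains open.

## 2 Tracking with few memory states

**Theorem 2.1 (Universal tracking in Sobolev norms).** *Let $m\ge1$. If $p$ is admissible, or if $m\ge d$, then (1.1) tracks in $W^{1,p}$. The controls can be taken piecewise constant.*

With two or more memory states, the evolution of the memory can be prescribed too.

**Theorem 2.2 (Tracking of the state-memory pair).** *Let $m\ge2$ and $n\ge5$. The following are equivalent.*

1. *For all $\tau,T,\varepsilon>0$ and all $M\in C([0,T];W^{1,p}(\Omega;\mathbb R^n))$, there are controls with $\sup_{0\le t\le T}\|\phi_t-M(t)\|_{W^{1,p}(\Omega)}<\varepsilon$.*
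2. *Either $p\le\lfloor n/2\rfloor$ or $m\ge d+2$.*

**Remark 2.3 (Tracking in $L^p$).** If $W^{1,p}$ is replaced by $L^p$, the minimal memory is $0$ for $d\ge2$ and $1$ for $d=1$. The short proof is at the end of Appendix A.

### 2.1 Dynamical features

Each $\phi_t$ embeds $\Omega$ in $\mathbb R^n$. Conversely, (1.1) can follow any smooth path of embeddings starting at $x\mapsto(x,0)$ (Lemma A.1). Apart from small perturbations, we use three operations on such paths.

1. **Use of the memory.** Add to a state coordinate a function of the other $n-1$ coordinates.
2. **Reconfiguration.** Add to a memory coordinate a function of one state coordinate. The state does not move.
3. **Relabelling.** Precompose the whole path with a diffeomorphism of the domain. This is carried out during the preparation time.

The alternation of use and reconfiguration comes from [16]. Relabelling allows it to work with little memory.

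### 2.2 Ideas of the proofs

Let $F$ be the current embedding, and suppose that we wish to add $\varphi(x_0)$ to its $i$-th coordinate. The remaining coordinates form a map $G$ into $\mathbb R^{n-1}$, and we can only add functions of the form $\psi\circ G$. The difficulty is that $G$ is not injective.

A reconfiguration makes $G$ injective outside a set of small measure. A relabelling close to the identity in $W^{1,p}$ then squeezes this set towards a skeleton of dimension $k=\lfloor p\rfloor$. On that skeleton, the double points of a generic $G$ have dimension $2k-n+1$. Three cases occur.

1. If $p<\lfloor n/2\rfloor$, there are no double points.
2. If $n=2k+1$ and $p=k\ge2$, they are isolated and have zero capacity.
3. If $n=2k$ and $p=k$, they form curves. We cut these into pieces of length $r$ and assign the error alternately to the two sheets. After a further relabelling, the cost is $O(r^{k-2})$.

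The last cost tends to zero for $k\ge3$. For $k=2$ it does not, and the next section shows that no other construction can succeed there.

## 3 The minimal memory

### 3.1 Obstructions

**Theorem 3.1 (Sharpness).** *Assume that $1\le m\le d/2$, or that $1\le m<d$ and $d\in\{3,4,7,8\}$. If $p$ is not admissible, there are a polynomial map $f:\mathbb R^d\to\mathbb R^d$ and $\varepsilon_0>0$ such that*

$$\|PF-f\|_{W^{1,p}(\Omega)}\ge\varepsilon_0$$

*for every injective Lipschitz map $F:\Omega\to\mathbb R^{d+m}$.*

**Remark 3.2 (Other architectures).** No bound is imposed on the Lipschitz constant or on the memory component of $F$. The theorem therefore applies to every Neural ODE with a Lipschitz vector field on $\mathbb R^{d+m}$, whatever its activation function or number of neurons.

For $p>\lfloor n/2\rfloor$, we move a Borsuk–Ulam obstruction onto a product of two skeleta of dimension $\lfloor n/2\rfloor$, where Sobolev convergence is uniform. The planar case is akin to Taniyama's knotted projections of graphs [18].

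The case $d=3$, $m=1$, $p=2$ needs a finer invariant. It counts double points in a covering space, an idea borrowed from surgery theory [19].

### 3.2 The exact number of memory states

Let $m^*(d,p)$ be the least $m$ for which (1.1) tracks in $W^{1,p}$.

**Corollary 3.3 (Minimal memory).**

1. *For $1\le p<2$, we have $m^*(2,p)=2$, and $m^*(d,p)=1$ if $d\neq2$.*
2. *In $H^1$, we have $m^*(2,2)=m^*(3,2)=2$, and $m^*(d,2)=1$ if $d\notin\{2,3\}$.*
3. *For $p>2$,*
$$m^*(d,p)\le\min\big\{d,\ \max\{1,2\lceil p\rceil-d\}\big\}.$$
*Equality holds if $4\lceil p\rceil\le3d+2$ or $d\in\{1,2,3,4,7,8\}$. In the remaining cases, $m^*(d,p)>d/2$.*

*The same statements hold with universality in place of tracking.*

*Proof.* If $m=0$, then $\det D\phi_T\ge0$ almost everywhere. This inequality passes to $W^{1,p}$ limits, so at least one memory state is needed. The upper bounds follow from Theorem 2.1.

For the lower bounds, apply Theorem 3.1 with one memory state fewer than claimed. In item 3, the condition $2\lceil p\rceil-d-1\le d/2$ is equivalent to $4\lceil p\rceil\le3d+2$. When it fails, $p$ is not admissible for $m=\lfloor d/2\rfloor$. ∎

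## 4 Conclusion

For fixed $p$, one memory state is necessary and sufficient in all large dimensions. In the range covered by Theorem 3.1, two additional states raise the critical exponent by exactly one. In that range, following a whole evolution needs no more memory than approximating a single map.

Some cases remain open. We do not decide non-admissible exponents when $d/2<m<d$ and $d\notin\{3,4,7,8\}$. Theorem 2.2 does not cover $m=1$. Our constructions also give no useful bound on the size of the controls or on their number of switches.

## Appendix A. Proofs: tracking

By rescaling and Sobolev extension, we may replace $\Omega$ by $Q=[0,1]^d$. We write $\|\cdot\|$ for the norm of $W^{1,p}(Q)$, and set $\iota(x)=(x,0)$.

An *isotopy* is a continuous path of embeddings $F_t:Q\to\mathbb R^n$ that is smooth in $(t,x)$ on each of finitely many closed time intervals. Embeddings are open in $C^1$, so a $C^1$-small perturbation can be made along an isotopy. Let $\mathcal D$ be the group of diffeomorphisms of $Q$ smoothly isotopic to the identity. We use standard transversality and intersection theory as in [11].

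If $\mathcal F$ is compact in $C^1(Q)$ and $\rho\in\mathcal D$, then

$$\sup_{v\in\mathcal F}\|v\circ\rho-v\|\to0\qquad\text{as }\|\rho-\mathrm{id}\|\to0. \tag{A.1}$$

This follows from $D(v\circ\rho)-Dv=Dv(\rho)(D\rho-I)+Dv(\rho)-Dv$. The same holds on any lower-dimensional cube in $Q$.

### A.1 From isotopies to controls

The following lemma is a time-dependent version of known results on the approximation of diffeomorphisms, see [1, 14].

**Lemma A.1.** *Let $m\ge0$, and let $(F_t)_{-\tau\le t\le T}$ be an isotopy with $F_{-\tau}=\iota$. For every $\varepsilon>0$ there are piecewise constant controls with $\sup_t\|\phi_t-F_t\|_{W^{1,\infty}(Q)}<\varepsilon$.*

*Proof.*

**1. Elementary maps.** Put $T_\gamma(z)=z+\gamma(\langle\ell,z\rangle)v$ and $\kappa=\langle\ell,v\rangle$. Assume that $\gamma$ is piecewise linear and compactly supported, with $|\kappa|\operatorname{Lip}\gamma<1$.

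Suppose first that $v=e_i$ with $i\le d$. Starting from the zero function, we insert the breakpoints of $\gamma$ from left to right. To insert a breakpoint $b$, use the field

$$\alpha\, v\,\sigma\big(\langle\ell,z\rangle-b-\kappa\gamma(b)\big),$$

which is allowed in (1.1). It moves only the points whose initial value of $\langle\ell,z\rangle$ exceeds $b$, and changes the last slope $\mu$ according to $\dot\mu=\alpha(1+\kappa\mu)$. A suitable $\alpha$ takes $\mu$ monotonically to the next slope of $\gamma$ in any prescribed time. Thus $T_\gamma$ is realized exactly. On bounded sets, the intermediate maps are within $O(\|\gamma\|_{W^{1,\infty}})$ of the identity in $W^{1,\infty}$.

Now let $v=e_1+\eta e_j$ with $j>d$. The memory equation realizes $L(z)=z+\eta z_1e_j$ and its inverse, because $z_1=\sigma(z_1)-\sigma(-z_1)$. The map $L^{-1}T_\gamma L$ is elementary with direction $e_1$. Hence $T_\gamma$ is again realized exactly, with an additional intermediate error $O(\eta)$.

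**2. Splitting.** Fix a small $\eta>0$. The directions in Step 1 form a basis of $\mathbb R^n$.

Extend the velocity of $F_t$ to a vector field on $\mathbb R^n$, smooth on each time interval of the isotopy. Approximate this field in $C^1$, on a large ball and uniformly in time, by one that is polynomial in space and piecewise constant in time. The resulting flows are close in $C^1$.

Powers of linear forms span the polynomials. So, on each time interval and on that ball, the new field is a finite sum of fields $\gamma(\langle\ell,z\rangle)v$, with $\gamma\in C_c^\infty(\mathbb R)$ and $v$ in our basis. The composition of the corresponding maps $T_{s\gamma}$ agrees with the time-$s$ flow up to $O(s^2)$ in $C^1$. This scheme therefore converges in $C^1$ as $s\to0$, uniformly over its time grid.

Fix a small $s$ and replace each $\gamma$ by a fine piecewise linear interpolant. These interpolants converge in $W^{1,\infty}$. Since the limiting maps are smooth, their finitely many compositions converge in $W^{1,\infty}$ too. Realize the factors consecutively by Step 1. Between grid times, the additional error is $O(s)+O(\eta)$. ∎

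### A.2 Squeezing towards a skeleton

Put $N=n-1$ and $k=\min\{\lfloor p\rfloor,d\}$. We will work under one of the following hypotheses:

- **(H1)** $2k<N$;
- **(H2)** $2k=N$ and $p=k\ge2$;
- **(H3)** $2k=N+1$ and $p=k\ge3$.

One of them holds if $p$ is admissible or $m\ge d+2$. Each implies $k<N$.

A *cell* is a closed face of a dyadic grid on $Q$, and a *complex* is a union of cells. Let $K_\delta$ be the $k$-skeleton of the grid of mesh $\delta$. For a cell $q$ and a complex $A$ of this grid, set

$$[v]_q=\frac1{|q|}\int_q\big(|v|^p+|Dv|^p\big),\qquad \|v\|_{A,\delta}^p=\sum_{q\subset A,\ \dim q\ge k}|q|\,[v]_q .$$

Derivatives and measures are taken along $q$.

The next lemma is the radial projection method of [7, 2], carried out with diffeomorphisms. Smooth constructions of this kind appear in [3].

**Lemma A.2.** *Let $A\supset K_\delta$ be a complex, $v$ a smooth vector-valued map on $Q$, and $\varepsilon>0$. There is $\rho\in\mathcal D$, equal to the identity on $A$, such that every cell $q$ of dimension at least $k$ satisfies*

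$$[\rho-\mathrm{id}]_q\le c,\qquad [v\circ\rho]_q\le c\sum_{q'\subset q\cap A,\ \dim q'\ge k}[v]_{q'}+\varepsilon .$$

*The constant $c$ depends only on $d$ and $p$.*

*Proof.* A cell $q\not\subset A$ has dimension $j>p$. Identify it with $[-1,1]^j$.

For large $i$, put $a=1-1/i$. Let $\beta_i(s)$ equal $a(s/a)^{1/i}$ on $[1/i,a]$, be linear on $[0,1/i]$ with $\beta_i(0)=0$, and equal $s$ for $s\ge a$. Round the two corners, keeping $\beta_i'>0$ and $s\beta_i'(s)\le2$ on $[0,1]$. Using the $\ell^{2i}$ norm, define

$$\rho_i(x)=\beta_i(|x|_{2i})\,\frac{x}{|x|_{2i}} .$$

These diffeomorphisms are compactly supported in the interior of $q$ and satisfy $|D\rho_i|\le c/|x|$. Together with their derivatives, they converge almost everywhere to $x/|x|_\infty$. Since $p<j$, dominated convergence and integration along rays give, for each smooth map $g$,

$$\lim_{i\to\infty}[g\circ\rho_i]_q\le c\sum_{q'\text{ facet of }q}[g]_{q'} . \tag{A.2}$$

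The constant does not depend on the mesh.

In coordinates $(x',x'')$ tangent and normal to $q$, extend $\rho_i$ by

$$(x',x'')\mapsto\big(x'+\chi(x'')(\rho_i(x')-x'),\ x''\big),$$

where $0\le\chi\le1$ is a narrow cutoff with $\chi(0)=1$. This map is increasing on each tangential ray, and scaling $\chi$ shows that it belongs to $\mathcal D$. It preserves every cell and is the identity on each cell not containing $q$.

Treat the cells outside $A$ in order of increasing dimension, each time composing the current $\rho$ on the right with such a map. A step changes nothing on $A$ or on previously treated cells. Apply (A.2) with $g=\rho$ and $g=v\circ\rho$. Since $[\mathrm{id}]_{q'}\le c$, induction on the dimension gives both estimates. ∎

### A.3 Reading a function from $n-1$ coordinates

Call a smooth map $G:\mathbb R^d\to\mathbb R^N$ *generic* if, for all affine hulls $L,L',L''$ of dyadic cells, zero is a regular value of each of these maps:

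- **(G1)** $G(x)-G(y)$, on pairs of distinct points of $L\times L'$;
- **(G2)** $(G(x)-G(y),G(x)-G(z))$, on triples of distinct points of $L\times L'\times L''$;
- **(G3)** $DG(x)v$, for $x\in L\cap L'$ and unit vectors $v\in TL+TL'$.

There are countably many conditions. By parametric transversality, adding almost any polynomial map of degree at most two makes a given map generic.

**Lemma A.3.** *Assume one of (H1)–(H3), and let $G$ be generic. Let $A=K\cup C'$ be a complex of mesh $\lambda$, where $\dim K\le k$ and $C'$ is a union of $d$-cells. Suppose that $DG$ is injective at every point of $C'$, and that no point of $C'$ has the same image as another point of $A$.*

*For every smooth $\varphi:Q\to\mathbb R$ and $\varepsilon>0$, there are $\theta\in\mathcal D$ and $\psi\in C^\infty(\mathbb R^N)$ with*

$$\|\theta-\mathrm{id}\|_{A,\lambda}+\|(\psi\circ G-\varphi)\circ\theta\|_{A,\lambda}<\varepsilon .$$

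*Proof.*

**1. The double points.** Let $E_0$ be the set of points near which $G|_A$ is not bi-Lipschitz. Such a point $x$ lies outside $C'$. By Taylor's formula, it belongs to two cells $q,q'\subset K$, possibly equal, such that $DG(x)$ has a kernel in $Tq+Tq'$. The domain in (G3) has dimension $\dim q+\dim q'-1$. Hence $E_0$ is empty under (H1) or (H2), and finite under (H3).

Consider the pairs of distinct points of $A$ with the same image. Both points lie in $K\setminus C'$, and such pairs can accumulate on the diagonal only over $E_0$. By (G1), there are none under (H1), and finitely many under (H2).

Under (H3), only finitely many pairs involve a cell of dimension less than $k$. Indeed, they are isolated by (G1), and stay away from the diagonal by (G3). In all cases $3k<2N$, so (G2) excludes triple points.

Let $E\subset A$ consist of $E_0$, the points of the finitely many pairs just described, and all points with the same image as one of these. This set is finite.

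If $E\ne\emptyset$, then $p=k\ge2$. A logarithmic cutoff between radii $r^2$ and $r$ then tends to zero in $W^{1,p}$ on every cell of dimension at least $k$. We may therefore assume that $\varphi$ vanishes near $E$, and near any further finite set. The resulting error remains small after composition with $\theta$ by (A.1), since $\theta$ will be arbitrarily close to the identity.

Under (H1) or (H2), put $\theta=\mathrm{id}$ and $\xi=0$, and go to Step 4.

**2. Sharing the double curves.** Assume (H3). The double values outside $G(E)$ form a smooth curve, along which two open pieces of $k$-cells meet transversally. Locally there are coordinates

$$(s,a,b)\in\mathbb R\times\mathbb R^{k-1}\times\mathbb R^{k-1}$$

in which $G(A)=\{b=0\}\cup\{a=0\}$. We use $(s,a)$ and $(s,b)$ as coordinates on the two sheets.

The double values with a preimage in $\operatorname{supp}\varphi$ form a compact subset of this curve. Cover it by finitely many compact arcs with disjoint interiors, each contained in one chart. By Step 1, we may assume that $\varphi$ vanishes near the preimages of their endpoints.

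Fix an arc, and let $\varphi_1,\varphi_2$ be the restrictions of $\varphi$ to its sheets. The jump $J(s)=\varphi_2(s,0)-\varphi_1(s,0)$ vanishes near the ends of the arc. Extend it by zero beyond them.

Choose a smooth $\chi$ equal to $1$ on $[0,1/3]$ and to $0$ on $[2/3,\infty)$, with $\chi(t)+\chi(1-t)=1$ on $[0,1]$. For small $r>0$, put

$$
\xi_1(s,a)=J(s)\sum_{j\text{ even}}\chi\Big(\frac{|(s-jr,a)|}{r}\Big),\qquad
\xi_2(s,b)=-J(s)\sum_{j\text{ odd}}\chi\Big(\frac{|(s-jr,b)|}{r}\Big).
$$

On the arc, $\xi_1-\xi_2=J$. Doing this for all arcs gives a bounded function $\xi$ on $A$ such that $\varphi+\xi$ is constant on the fibres of $G|_A$. It is supported in $O(1/r)$ disjoint open coordinate balls of radius $r$.

**3. Relabelling the balls.** Put $t_0=\frac34e^{-1/r}$ and

$$
\beta(t)=\begin{cases} t/(4t_0),&0\le t\le t_0,\\[2pt] \frac34+\frac r2\log\frac{4t}3,&t_0\le t\le\frac34,\\[2pt] t,&t\ge\frac34,\end{cases}
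$$

with the corners rounded. In centred coordinates $y$ on each ball, set $\theta(y)=r\beta(|y|/r)\,y/|y|$.

This map is isotopic to the identity with compact support in the ball. Cutting off the isotopy in the normal directions extends it to an element of $\mathcal D$ that preserves every cell. The extension fixes the rest of $A$, because a cell containing a double point is not a face of a cube of $C'$.

Wherever $\chi'(\beta(t))\neq0$, we have $\beta'(t)=r/(2t)$. Consequently, with $c$ independent of $r$,

$$|D\theta(y)|+|D(\xi\circ\theta)(y)|\le\frac{c}{\max\{t_0,|y|/r\}} .$$

The integral over one ball of the $k$-th power of this bound is at most $cr^k(1+\log(1/t_0))\le cr^{k-1}$. Summing over the balls gives

$$\|\theta-\mathrm{id}\|_{A,\lambda}^k+\|\xi\circ\theta\|_{A,\lambda}^k\le cr^{k-2}.$$

Since $k\ge3$, we can fix $r$ so that this is as small as required.

**4. Choice of $\psi$.** We now have $\varphi+\xi=\psi_0\circ G$ on $A$, for a function $\psi_0$ on $G(A)$. This function is locally Lipschitz:

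- Near $G(E)$, it vanishes.
- Near another double value, it is the restriction of $g_1(s,a)+g_2(s,b)-g_1(s,0)$, where $g_i=\varphi_i+\xi_i$.
- Elsewhere, $G|_A$ has a Lipschitz local inverse.

As $G(A)$ is compact, $\psi_0$ extends to a Lipschitz function on $\mathbb R^N$. If $\psi_\nu$ are its mollifications, the functions $\psi_\nu\circ G$ are uniformly Lipschitz and converge uniformly to $\varphi+\xi$ on $A$. They therefore converge weakly for the norm $\|\cdot\|_{A,\lambda}$. By Mazur's lemma, suitable convex combinations $\psi\circ G$ converge strongly.

The diffeomorphism $\theta$ is now fixed and preserves the cells. We conclude from

$$(\psi\circ G-\varphi)\circ\theta=(\psi\circ G-\varphi-\xi)\circ\theta+\xi\circ\theta .\qquad∎$$

**Proposition A.4.** *Assume one of (H1)–(H3). Let $C$ be a union of $d$-cells of a dyadic grid, and let $G$ be generic and an injective immersion on $C$. For every smooth $\varphi$ and $\varepsilon>0$, there are $\rho\in\mathcal D$ and $\psi\in C^\infty(\mathbb R^N)$ such that*

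$$\|\rho-\mathrm{id}\|+\|(\psi\circ G-\varphi)\circ\rho\|\le c_0|Q\setminus C|^{1/p}+\varepsilon .$$

*The constant $c_0$ depends only on $d$ and $p$.*

*Proof.*

**1. Two grids.** Let $\delta$ be the mesh of $C$ and put $A_1=C\cup K_\delta$. Let $S$ be the set of points of $C$ that have the same image as another point of $A_1$. It is compact, because $G$ is injective near each point of $C$.

The other point must lie in $K_\delta$. By (G1), for every cell $q$, the set $S\cap q$ is contained in projections of manifolds of dimension at most $\dim q+k-N<\dim q$. So $S\cap q$ is null in $q$.

For a dyadic $\lambda\ll\delta$, let $C'$ be the union of the $d$-cells of mesh $\lambda$ in $C$ that miss $S$. Put $A_2=C'\cup K_\lambda$ and $A=A_1\cap A_2$. Lemma A.3 applies to $A$. For each fixed $\lambda$, it makes

$$v_0=\big(\theta-\mathrm{id},\ (\psi\circ G-\varphi)\circ\theta\big)$$

arbitrarily small in $\|\cdot\|_{A,\lambda}$.

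**2. The fine grid.** Apply Lemma A.2 to $A_2$ and $v_0$, obtaining $\rho_2$. For a fine cell $q\subset A_1$, we have $q\cap A_2\subset A$. Thus $\|v_0\circ\rho_2\|_{A_1,\delta}$ can be made arbitrarily small.

Every fine cell of $A_1$ that is not in $A_2$ lies within distance $\sqrt d\,\lambda$ of $S$. Summing over the coarse cells $q\subset A_1$ of dimension at least $k$, we get

$$\|\rho_2-\mathrm{id}\|_{A_1,\delta}^p\le c\sum_q\big|\{x\in q:\operatorname{dist}(x,S)\le\sqrt d\,\lambda\}\big| .$$

The right side is independent of $v_0$ and tends to zero with $\lambda$. Choosing first $\lambda$, then $\theta$ and $\psi$, and then $\rho_2$, we make

$$v_1=v_0\circ\rho_2+(\rho_2-\mathrm{id},0)$$

arbitrarily small in $\|\cdot\|_{A_1,\delta}$.

**3. The coarse grid.** Apply Lemma A.2 to $A_1$ and $v_1$, obtaining $\rho_1$. Then $\|v_1\circ\rho_1\|$ is arbitrarily small, and $\|\rho_1-\mathrm{id}\|^p\le c|Q\setminus C|$. For $\rho=\theta\circ\rho_2\circ\rho_1$ we have

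$$\big(\rho-\mathrm{id},\ (\psi\circ G-\varphi)\circ\rho\big)=v_1\circ\rho_1+(\rho_1-\mathrm{id},0).\qquad∎$$

### A.4 Proof of Theorem 2.1

**1. Approximation of the target.** Sample $M$ at close times, smooth the samples, and pass between them one coordinate at a time. This reduces the problem to a path of smooth maps $(f_t)_{t_0\le t\le T}$ with $t_0=-\tau/2$ and $f_{t_0}=\mathrm{id}$, such that

$$f_t=f_{t_j}+s_j(t)\,\varphi_j\,e_{i_j}\qquad\text{on }[t_j,t_{j+1}].$$

There are finitely many intervals. The function $s_j$ vanishes on the first half of its interval and increases linearly to $1$ on the second half.

If $m\ge d$, apply Lemma A.1 to the isotopy $(f_t(x),x,0)$, preceded by $(x,sx,0)$ for $0\le s\le1$.

Assume from now on that $p$ is admissible. We prove the following claim by induction on $j$.

*For every $\varepsilon>0$ there is an isotopy $(F_t)_{t_0\le t\le t_j}$ with $F_{t_0}\in\iota\circ\mathcal D$ and $\sup_t\|PF_t-f_t\|<\varepsilon$.*

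The case $j=0$ is clear. For the induction step, take such an isotopy with error less than $\varepsilon/4$. Write $F=F_{t_j}$, $\varphi=\varphi_j$ and $i=i_j$, and let $\pi:\mathbb R^n\to\mathbb R^N$ delete the $i$-th coordinate. Steps 2 and 3 take place during the first half of $[t_j,t_{j+1}]$.

**2. Choice of the tolerance.** Since $N\ge d$, there is a linear injection $\Lambda:\mathbb R^d\to\mathbb R^N$. For each $x$, the matrix $D(\pi F)(x)+\zeta\Lambda$ is injective for all but finitely many $\zeta$. By Fubini's theorem, a small perturbation makes $\pi F$ an immersion on an open set of full measure. Append this perturbation to the isotopy, keeping the error below $\varepsilon/4$, and call its endpoint $F$ again.

By (A.1), there is $\eta<\min\{1,\varepsilon/8\}$ such that $\|\rho-\mathrm{id}\|\le\eta$ implies $\|v\circ\rho-v\|<\varepsilon/8$, both for $v=\varphi$ and for all maps $v=PF_t$ constructed so far.

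**3. Reconfiguration.** Choose a finite union $C_0$ of $d$-cells on which $\pi F$ is an immersion, with $c_0|Q\setminus C_0|^{1/p}<\eta$. There is $r>0$ such that

$$x\ne y\text{ in }C_0,\quad \pi F(x)=\pi F(y)\quad\Longrightarrow\quad|F^i(x)-F^i(y)|>r .$$

Otherwise, compactness and the injectivity of $F$ would contradict the local injectivity of $\pi F$.

Divide the range of $F^i$ into intervals $I_1,I_2,\dots$ of length less than $r$, whose endpoints have null preimages. Choose a finite union of $d$-cells $C\subset C_0$ that avoids these preimages and still satisfies $c_0|Q\setminus C|^{1/p}<\eta$.

Take $R>2\max|F^n|$ and a smooth function $\Psi$ equal to $lR$ near $F^i(C)\cap I_l$ for each $l$. Append the isotopy

$$F+s\,\Psi(F^i)\,e_n,\qquad0\le s\le1 .$$

It consists of embeddings and leaves the state unchanged, since $i\le d<n$.

At its endpoint, the projection by $\pi$ is an injective immersion on $C$. Points belonging to the same $I_l$ are separated by the choice of $r$, and the others by the last coordinate. A further perturbation, arbitrarily small in $C^1$, gives an embedding $\widetilde F$ for which $G=\pi\widetilde F$ is also generic.

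**4. Use of the memory.** Proposition A.4 gives $\rho$ and $\psi$ with

$$\|\rho-\mathrm{id}\|+\|(\psi\circ G-\varphi)\circ\rho\|<\eta .$$

During the second half of the interval, append the embeddings $\widetilde F+s_j(t)(\psi\circ G)e_i$. Then precompose the entire isotopy with $\rho$.

By Step 2, this changes the earlier states by less than $\varepsilon/8$, and $\|\psi\circ G\circ\rho-\varphi\|<\varepsilon/4$. Since $\|\rho-\mathrm{id}\|\le1$, the last perturbation in Step 3 contributes at most a fixed multiple of its $C^1$ size. We may take this contribution to be below $\varepsilon/8$. The total error is less than $\varepsilon$, which proves the claim.

**5. Preparation.** During $[-\tau,t_0]$, join $\iota$ to $F_{t_0}$ through $\iota\circ\mathcal D$. Lemma A.1 provides the controls. ∎

### A.5 Proof of sufficiency in Theorem 2.2, and of Remark 2.3

*Theorem 2.2, (2) implies (1).* One of (H1)–(H3) holds, and $N>d$. For a generic $G$, consider the points of $Q$ that are singular or share their image with another point of $Q$. They form a compact set, which is null by (G1) and (G3). Thus $G$ is an injective immersion on finite unions of $d$-cells of measure arbitrarily close to one.

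Repeat Section A.4 with $P$ replaced by the identity, $f_{t_0}=\iota$, and directions $e_1,\dots,e_n$. In Step 2, perturb $F$ so that $\pi F$ is generic. The set $C$ is then available without reconfiguration, so Step 3 is omitted and all $n$ coordinates are tracked. ∎

*Remark 2.3.* Let $d\ge2$ and $m=0$. Reduce to a smooth path $f_t$ with $f_{t_0}=\mathrm{id}$, and let $x_l$ be the centres of the cubes of a fine grid. For almost all small vectors $v_l$, the points $f_t(x_l)+(t-t_0)v_l$ never collide, since $d\ge2$. Extend their motion to a smooth isotopy of $\mathbb R^d$.

Precompose it with an element of $\mathcal D$ that sends all but an arbitrarily small part of each cube arbitrarily close to its centre. This approximates $f_t$ in $L^p$ uniformly in time, and we conclude as in Step 5 above.

For $d=1$, flows without memory are increasing, while one memory state suffices by Theorem 2.1. ∎

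## Appendix B. Proofs: obstructions

**Lemma B.1 (Slicing).** *Let $f,g_\nu$ be Lipschitz, with $g_\nu\to f$ in $W^{1,p}(\Omega)$. Fix finitely many compact smooth submanifolds $\Sigma\subset\Omega$, possibly with corners. There are $a_\nu\to0$ such that $(g_\nu-f)(\cdot+a_\nu)\to0$ in each $W^{1,p}(\Sigma)$. In particular, $g_\nu(\cdot+a_\nu)\to f$ uniformly on $\Sigma$ if $\dim\Sigma<p$ or $\dim\Sigma\le1$.*

*Proof.* For small $r$, Fubini's theorem gives

$$\int_{|a|<r}\|(g_\nu-f)(\cdot+a)\|^p_{W^{1,p}(\Sigma)}\,da\le c\|g_\nu-f\|^p_{W^{1,p}(\Omega)}.$$

Sum over $\Sigma$ and let $r=r_\nu$ tend to zero slowly. The last assertion is the Sobolev embedding on $\Sigma$. ∎

Polynomials are dense in $W^{1,p}(\Omega)$. To prove Theorem 3.1, it is therefore enough to find one Lipschitz map outside the closure of the maps $PF$.

### B.1 Proof of Theorem 3.1 for $p>\lfloor n/2\rfloor$ and for $n=3$

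In this subsection $k=\lfloor n/2\rfloor$, so that $n-1\le2k$ and $k\le d-1$. After rescaling, $\Omega$ contains the closure of $U=(-2,2)^d$. Let $\widetilde U$ be $U\times U$ minus the diagonal, with the involution $\mathsf s(x,y)=(y,x)$.

We use chains modulo 2 made of dyadic cells, identified under subdivision. They compute the homology of open sets. Invariant chains in an invariant open subset of $\widetilde U$ compute the homology of its quotient.

Let $X$ be an invariant $n$-chain in $\widetilde U$. Let $\Gamma$ be a continuous $\mathbb R^n$-valued map on its support, with $\Gamma\circ\mathsf s=-\Gamma$ and no zero on $\partial X$. Then $\Gamma$ is a section of a rank $n$ bundle over the quotient. Let $I(\Gamma,X)\in\mathbb Z_2$ be its relative Euler class evaluated on $X/\mathsf s$.

For transverse maps, $I$ counts pairs of zeros. It is additive in $X$, is invariant under odd homotopies without zeros on $\partial X$, and vanishes if $\Gamma$ has no zero.

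**1. A map identifying antipodal points.** Regard $S^m$ as the unit sphere of $\mathbb R^{m+1}\subset\mathbb R^d$. We construct a smooth $f_0:\mathbb R^d\to\mathbb R^d$ such that, for all $u\in S^m$,

$$f_0(u)=f_0(-u),\qquad \operatorname{Im}Df_0(u)+\operatorname{Im}Df_0(-u)=\mathbb R^d. \tag{B.1}$$

If $d\in\{3,4,7,8\}$, then $\mathbb{RP}^{d-1}$ immerses in $\mathbb R^d$ [10]. As in [5], the resulting even immersion of $S^{d-1}$ extends along its normal to a local diffeomorphism near the sphere. This gives (B.1).

If $d\ge2m$, Whitney's immersion theorem for $\mathbb{RP}^m$ gives an even immersion $\gamma:S^m\to\mathbb R^d$. In tubular coordinates $(u,s)\in S^m\times\mathbb R^{d-m}$, put

$$f_0(u,s)=\gamma(u)+B(u)s,\qquad B(u)=B_0+\sum_{i=1}^{m+1}u_iB_i ,$$

and cut off away from the sphere.

Condition (B.1) fails only if a unit vector $v\perp\operatorname{Im}D\gamma(u)$ satisfies $B(u)^{\mathsf T}v=B(-u)^{\mathsf T}v=0$. These are $2(d-m)$ independent linear conditions on the matrices $B_i$. The pairs $(u,v)$ form a manifold of dimension $d-1<2(d-m)$. Almost every choice of the matrices therefore works.

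**2. A nonzero index.** For $u\in S^m$, $v$ in the closed unit ball of $\mathbb R^d$, and small $r>0$, define

$$H(u,v)=\big(u+rDf_0(u)^{\mathsf T}v,\ -u-rDf_0(-u)^{\mathsf T}v\big)\in\widetilde U .$$

Then $H(-u,-v)=\mathsf sH(u,v)$. For $(x,y)=H(u,v)$ and $|v|=1$, condition (B.1) gives

$$\langle f_0(x)-f_0(y),v\rangle=r|Df_0(u)^{\mathsf T}v|^2+r|Df_0(-u)^{\mathsf T}v|^2+O(r^2)>0 .$$

Approximate $f_0$ uniformly by a piecewise affine map $f$ that is nondegenerate on each simplex, closely enough to keep this inequality. The fibres of $f$ in $U$ are finite. Put

$$\mathcal O=\{(x,y)\in U\times U:f(x)\ne f(y)\},\qquad\Gamma_f(x,y)=(f(x)-f(y),0)\in\mathbb R^n .$$

The linear homotopy from $\Gamma_f\circ H$ to $(u,v)\mapsto(v,u_1,\dots,u_m)$ is odd and has no zero on $|v|=1$. The latter map has exactly one pair of zeros, and they are nondegenerate. Representing the relative homology class of $H$ in the quotient by a dyadic chain, we obtain an invariant $n$-chain $X$ in $\widetilde U$ with

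$$\partial X\subset\mathcal O,\qquad I(\Gamma_f,X)=1. \tag{B.2}$$

**3. Moving the boundary onto a skeleton.** We modify $X$, preserving (B.2), until both factors of every cell $q\times q'$ of $Y=\partial X$ have dimension at most $k$.

Let $j$ be the least dimension of a second factor in $Y$, and put $i=n-1-j$. If $i\le k$, we are done by symmetry. Otherwise $i\ge k+1$ and $j\le k-1\le d-2$.

Write the part of $Y$ of bidegree $(i,j)$ as $\sum_q q\times z_q$. Since $\partial Y=0$ and $j$ is minimal, each $z_q$ is a cycle. If $j=0$, then $i=d$. In that case the first projection of $Y$ is a $d$-cycle in $\mathbb R^d$, hence zero, so each $z_q$ has an even number of points.

For $x\in q$, the cycle $z_q$ lies in $U\setminus f^{-1}(f(x))$. This is a cube minus a finite set, so its reduced homology vanishes in degrees at most $d-2$. Thus $z_q$ bounds a chain there, and the same chain works for all points near $x$.

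After subdividing the cells $q$, we obtain chains $c_q$ with $\partial c_q=z_q$ and $q\times c_q\subset\mathcal O$. Put $W=\sum_qq\times c_q$ and replace $X$ by $X+W+\mathsf sW$. This preserves (B.2).

The part of $Y$ of bidegree $(i,j)$ is cancelled. All other changes have a second factor of dimension $j+1$, $i-1$ or $i$, each larger than $j$. Hence $j$ increases, and the procedure ends.

**4. Conclusion.** There is now a finite complex $K\subset U$ of dimension at most $k$ with $\partial X\subset\mathcal O\cap(K\times K)$.

Suppose that $PF_\nu\to f$ in $W^{1,p}$, with $F_\nu$ injective and Lipschitz. Since $p>k$ or $k=1$, Lemma B.1 gives a translate $F$ of some $F_\nu$ for which $PF$ is as close to $f$ on $K$ as we wish.

On $\partial X$, the quantity $|f(x)-f(y)|$ has a positive minimum. The linear homotopy from $\Gamma_f$ to $\Gamma_F(x,y)=F(x)-F(y)$ therefore has no zero there. Hence $I(\Gamma_F,X)=1$, and $\Gamma_F$ vanishes at a point off the diagonal. This contradicts the injectivity of $F$. ∎

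### B.2 Proof of Theorem 3.1 for $d=3$, $m=1$, $p=2$

This is the only remaining case.

**1. The target.** Identify the complement of a line $L\subset\mathbb R^3$ with $\mathbb C\times S^1$. The map

$$\Pi(\zeta,\omega)=(\zeta\omega,\omega^2)$$

is a double covering of this space, with deck transformation $(\zeta,\omega)\mapsto(-\zeta,-\omega)$.

Let $D=\{|\zeta-1|\le3/2\}$. This disc contains $0$ and $1$, but not $-1$. Embed $D\times S^1$ smoothly in $\Omega$, and let $f$ be a smooth map equal to $\Pi$ there. Set

$$\mathbb T=\partial D\times S^1,\qquad B=D\times\{1\},\qquad \mu=\partial B,\qquad\ell=\{5/2\}\times S^1,$$

$$\Lambda=L\cup\Pi(\{-1,0,1\}\times S^1).$$

Then $f(\mathbb T)$ misses $\Lambda$, and $f(B)$ misses $L$.

**2. What convergence in $H^1$ preserves.** Suppose that $(g_\nu,h_\nu):\Omega\to\mathbb R^3\times\mathbb R$ are injective and Lipschitz, with $g_\nu\to f$ in $H^1$. After the translations of Lemma B.1, the convergence holds in $H^1(\mathbb T)$ and $H^1(B)$, and uniformly on $\mu\cup\ell$.

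Fix $\eta>0$ with $2\eta<\operatorname{dist}(f(\mathbb T),\Lambda)$. If $|b|<\eta$, $x\in\mathbb T$ and $g_\nu(x)+b\in\Lambda$, then $|g_\nu(x)-f(x)|>\eta$. The area formula for $(x,z)\mapsto z-g_\nu(x)$ on $\mathbb T\times\Lambda$ bounds the measure of the set of such $b$ by

$$c\int_{\mathbb T\cap\{|g_\nu-f|>\eta\}}|Dg_\nu|^2 .$$

This tends to zero by strong convergence. The same argument applies to $B$ and $L$.

After a small translation in the target, we thus obtain an injective continuous map $(g,h)$ on $K=\mathbb T\cup B$ such that

- $g$ is as close to $f$ as we wish on $\mu\cup\ell$;
- $g(\mathbb T)\cap\Lambda=\emptyset$ and $g(B)\cap L=\emptyset$.

**3. Two signs attached to a double point.** The loop $\ell$ generates $\pi_1(K)$. Hence $g$ lifts through $\Pi$ to a map $\tilde g=(\zeta,\omega):K\to\mathbb C\times S^1$ that is close to the inclusion on $\mu\cup\ell$. Put

$$Z=\{(x,y)\in K\times K:\tilde g(x)=-\tilde g(y)\}.$$

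On $Z$ we have $x\neq y$ and $g(x)=g(y)$, so $h(x)\ne h(y)$. By compactness, this last property survives uniformly small changes of $\tilde g$. So does the condition $\zeta\notin\{-1,0,1\}$ on $\mathbb T$. We may therefore assume that $\tilde g$ is smooth, and that the equation of $Z$ is transverse on $\mathbb T\times\mathbb T$, $B\times\mathbb T$ and $\mu\times\mathbb T$.

On $\mathbb T$, the function $\zeta^3-\zeta$ has no zero. Its winding numbers along $\mu$ and $\ell$ are $2$ and $0$, so it has a continuous square root $\kappa$. On the closed one-dimensional manifold $Z\cap(\mathbb T\times\mathbb T)$, define

$$\alpha(x,y)=\frac{\mathrm i\,\kappa(x)}{\kappa(y)},\qquad\beta(x,y)=\operatorname{sign}(h(x)-h(y)).$$

Since $\kappa(x)^2=-\kappa(y)^2$ there, both functions are locally constant with values $\pm1$. Both change sign when $x$ and $y$ are exchanged.

Let $Z_{\alpha\beta}$ be the part with the given signs. Let $N_{\alpha\beta}\in\mathbb Z_2$ count its points with $x\in\mu$.

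**4. Three incompatible identities.** The number $N_{\alpha\beta}$ is the degree modulo 2, on $Z_{\alpha\beta}$, of the $S^1$-coordinate of $x$. That coordinate is homotopic to $\omega(x)$, and $\omega(y)=-\omega(x)$ on $Z$. Exchanging $x$ and $y$ therefore gives

$$N_{++}=N_{--}. \tag{B.3}$$

The part of $Z\cap(B\times\mathbb T)$ where $h(x)<h(y)$ is a compact one-dimensional manifold. Its boundary consists of its points with $x\in\mu$, and has even cardinality. Thus

$$N_{+-}+N_{--}=0. \tag{B.4}$$

Finally, consider the three-dimensional manifold

$$\mathcal Y=\{(\zeta,\kappa)\in\mathbb C^2:\kappa^2=\zeta^3-\zeta\}\times S^1$$

and its diffeomorphism $R(\zeta,\kappa,\omega)=(-\zeta,-\mathrm i\kappa,-\omega)$. Put $\hat g=(\zeta,\kappa,\omega):\mathbb T\to\mathcal Y$. Then $N_{++}+N_{+-}$ is the intersection number modulo 2 of the loop $\hat g|_\mu$ with the torus $R\circ\hat g$.

Define $\hat f$ in the same way from $f$, choosing the square root so that $\hat f$ and $\hat g$ are close on $\mu\cup\ell$. The manifold $\mathcal Y$ is the product of a punctured torus and a circle, so $\pi_2(\mathcal Y)=0$. Hence $\hat f$ and $\hat g$ are homotopic, and we may compute the intersection number with $\hat f$.

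For $f$, the pairs of $Z\cap(\mu\times\mathbb T)$ are $x=(\zeta,1)$, $y=(-\zeta,-1)$ with $\zeta=\pm\zeta_0$, where $\zeta_0=\mathrm i\sqrt5/2$. Both are transverse. Here $\kappa$ depends only on $\zeta$, and the two values of $\alpha$ are

$$\frac{\mathrm i\,\kappa(\zeta_0)}{\kappa(-\zeta_0)}\qquad\text{and}\qquad\frac{\mathrm i\,\kappa(-\zeta_0)}{\kappa(\zeta_0)}.$$

Their product is $-1$, so exactly one of them is $+1$. Therefore $N_{++}+N_{+-}=1$, which contradicts (B.3) and (B.4). ∎

### B.3 Proof of necessity in Theorem 2.2

Assume that $p>k=\lfloor n/2\rfloor$ and $m\le d+1$.

**Case $m<d$.** We use the linking argument of [9]. Choose disjoint cubes in $\Omega$ of dimensions $k+1$ and $n-k$, both of which are at most $d$. Choose a smooth $f:\mathbb R^d\to\mathbb R^n$ taking their boundaries to disjoint cycles with linking number one.

These boundaries have dimension at most $k<p$. If injective Lipschitz maps converged to $f$ in $W^{1,p}$, Lemma B.1 would give a translate of one of them with the same linking number. But an injective map sends the two cubes to disjoint sets, so that linking number is zero.

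**Case $m\in\{d,d+1\}$.** Now $p>d$, so convergence in $W^{1,p}$ is uniform. We prescribe $M$ affinely on two disjoint balls, with $x$ in the first ball and $y$ in the second.

If $m=d$, choose $M$ independent of time, so that $(x,y)\mapsto M(x)-M(y)$ has a nondegenerate zero. If $m=d+1$, choose it so that $(x,y,t)\mapsto M(t)(x)-M(t)(y)$ has a nondegenerate zero with $0<t<T$. By Brouwer degree, a zero persists under uniform approximation. This contradicts the injectivity of $\phi_t$. ∎
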